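\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SL}{\textnormal{\textsc{Sl}}}
\newcommand{\OG}{\textnormal{\textsc{Sl}[\textsc{1g}]}}
\newcommand{\LTL}{\textnormal{\textsc{Ltl}}}
\newcommand{\ATLS}{\textnormal{\textsc{Atl}$^{*}$}}
\newcommand{\PT}{\textnormal{\textsc{PTime}}}
\newcommand{\TE}{\textnormal{2\textsc{ExpTime}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\Ac}{\mathrm{Ac}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Str}{\mathrm{Str}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\play}{\mathsf{play}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\F}{\mathsf{F}\,}
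\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\emodels}{\models_{\mathrm{E}}}
\newcommand{\dwp}{\overline{\wp}}

\title{One-Goal Strategy Logic:\\ A Short Proof of the Model-Checking Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Strategy Logic} describes multi-agent systems by quantifying over the
strategies of their agents. Mogavero, Murano, Perelli, and Vardi proved that
model checking its \emph{one-goal} fragment \OG\ on finite, explicitly given
game structures is \PT-complete in the model and \TE-complete in the
specification. They derived this from \emph{elementariness}, which also holds
on countable structures: witnessing strategies can be chosen one history at a
time.

We give a short proof of both results. The upper bounds and elementariness are
proved from first principles, without tree automata, determinization of
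B\"uchi automata, or Borel or memoryless determinacy. The key observation
concerns the backward evaluation of an \LTL\ formula under a guess of the
subformulas that hold infinitely often. The correct guess is the
lexicographically greatest one under which this evaluation keeps forgetting
its starting value. This yields a deterministic parity automaton directly, and
one fixpoint induction then gives both the algorithm and the elementary
witnesses. As in the original proof, the lower bounds are inherited from
\ATLS.
\end{abstract}

\section{Introduction}

\emph{Model checking} asks whether a mathematical model of a system satisfies
a logical specification. When the system consists of several agents, the
specification often concerns what some of them can enforce against the others.
The logic \ATLS~\cite{AHK02} expresses such properties for one coalition and
its complement. \emph{Strategy Logic} (\SL)~\cite{CHP10,MMPV} goes further by
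giving names to strategies, so that they can be shared and quantified in any
order. Its model-checking problem is non-elementary~\cite{MMPV}.

The central result of Mogavero, Murano, Perelli, and Vardi~\cite{MMPV} is that
alternation alone does not cause this complexity. In \emph{One-Goal Strategy
Logic} (\OG), a block of quantifiers may alternate freely but governs a single
play. Model checking \OG\ on finite, explicitly given structures is
\PT-complete in the model and \TE-complete in the specification, just as for
\ATLS. The reason is a property called \emph{elementariness}. To choose the
action of an existential strategy at a history, it suffices to know the
actions of the earlier universal strategies at that same history.

We reprove these two results for all of \OG, with nested sentences, shared
strategies, and any number of agents and alternations
(Theorems~\ref{thm:elm} and~\ref{thm:mc}). We do not revisit the results
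of~\cite{MMPV} on larger fragments. The proof has two substantial steps. First,
for a parity goal, either a quantification prefix or its dual can enforce the
goal by choosing actions history by history (Lemma~\ref{lem:parity}). Second,
the subformulas of an \LTL\ goal that hold infinitely often can be recognized
by testing whether certain maps on a finite set are constant
(Lemma~\ref{lem:reset}). This turns the goal into a parity goal. Apart from the
\ATLS\ lower bounds, we use only first-order Skolemization and the computation
of extremal fixpoints of monotone maps by iteration.

\paragraph{Related works.}
In~\cite{MMPV}, elementariness is obtained from a game whose moves are Skolem
maps, a duality theory for such games, and Borel determinacy. The algorithm is
a separate construction, based on the nondeterminization of tree automata.

The simplest earlier proof that we know is that of Gardy, Bouyer, and
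Markey~\cite[Proposition~2]{GBM17}; see also the algorithm of \v{C}erm\'ak,
Lomuscio, and Murano~\cite{CLM15}. It expands each state into a turn-based
quantifier game, takes a product with a deterministic parity automaton, and
translates memoryless winning strategies back into Skolem maps. It imports the
doubly exponential translation of \LTL\ into such automata, the memoryless
determinacy of parity games, and an algorithm for solving them. We keep the
idea of the product. We need neither the turn-based expansion nor memoryless
strategies, and the two lemmas above replace the three imported results.

The nested fixpoint in Lemma~\ref{lem:parity} and the induction that justifies
it are classical for turn-based games~\cite{EJ91,Wal02}. Handling a whole
prefix within one step of a parity-game algorithm is due to Malvone, Murano,
and Sorrentino~\cite{MMS16}. Our only addition here is to observe that this
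induction produces elementary witnesses by itself.

The main saving is in the automaton. The usual route determinizes a B\"uchi
automaton by a variant of Safra's construction~\cite{Pit07}. Other routes use
limit-deterministic automata and rankings~\cite{EKRS17}, or alternating
automata and breakpoint constructions~\cite{EK24}. The closest to ours is the
Master Theorem of Esparza, K\v{r}et\'insk\'y, and Sickert~\cite{EKS18}. From it
we take the ideas of guessing the recurring subformulas, treating the others
as false on a late suffix, and justifying the guess along the subformula order
with monitors that restart. That theorem uses two guesses and two dual
rewritings, and the resulting deterministic automaton has a Rabin condition.
We use one guess and one test, and the order on guesses is already the parity
condition. We have not found this argument in the literature. The maps that we
test come from the classical tableau~\cite{VW86}, whose backward determinism is
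well known; see~\cite{CM03,MS10} for this property and its uses.

\paragraph{Outline.}
Section~\ref{sec:sl} recalls the logic. Section~\ref{sec:qnt} reduces
quantification over strategies to quantification over actions for parity
goals. Section~\ref{sec:mc} constructs the automaton and proves the two
theorems.

\section{Strategy Logic}\label{sec:sl}

We first recall the models, and then the syntax and semantics of the one-goal
fragment.

\subsection{Underlying framework}

\begin{definition}[Concurrent Game Structures]
A \emph{concurrent game structure} (CGS) is a tuple
$\G=\langle\AP,\Ag,\Ac,\St,\lambda,\tau,s_0\rangle$. The sets $\AP$ of
propositions and $\Ag$ of agents are finite, the sets $\Ac$ of actions and
$\St$ of states are at most countable, and all four are non-empty. The
labeling is $\lambda:\St\to2^{\AP}$, the transition function is
$\tau:\St\times\Ac^{\Ag}\to\St$, and $s_0$ is the initial state.
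\end{definition}

For model checking, $\G$ is finite and $\tau$ is given as a table. We write
$|\G|\ge2$ for the size of this description, so that
$|\St|\cdot|\Ac|^{|\Ag|}\le|\G|$.

A \emph{path} is an infinite sequence of states in which each step is a
transition, and a \emph{track} is a non-empty finite prefix of a path. A
\emph{strategy from $s$} assigns an action to every track that starts at $s$.
These strategies form the set $\Str(s)$.

\subsection{Syntax and semantics}

A \emph{quantification prefix} is a word $\wp=Q_1x_1\cdots Q_kx_k$, with
distinct variables and $Q_i\in\{\exists,\forall\}$. Its \emph{dual} $\dwp$
exchanges $\exists$ and $\forall$. A \emph{binding} for $\wp$ is a surjection
$\flat:\Ag\to\{1,\dots,k\}$, which tells agent $a$ to use $x_{\flat(a)}$.

\begin{definition}[\OG\ Syntax]
The formulas of \OG\ are given by
\[
\varphi::=\true\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\X\varphi\mid
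\varphi\U\varphi\mid\wp\flat\varphi .
\]
A formula $\wp\flat\varphi$ is a \emph{principal sentence}. A \emph{sentence}
is a Boolean combination of propositions and principal sentences. Formulas
without principal subsentences are those of \LTL.\footnote{In~\cite{MMPV},
$\wp$ quantifies exactly the free variables of $\flat\varphi$. If $\varphi$ is
not a sentence, this is our surjectivity condition. If it is, the prefix there
is empty and the binding is vacuous, so both can be erased.}
\end{definition}

The length $|\varphi|$ is the number of distinct subformulas of $\varphi$.
Disjunction, release, and $\F\beta=\true\U\beta$ are abbreviations, which
change the length by at most a constant factor.

For $\bar c\in\Ac^k$, put
$\delta_\flat(s,\bar c)=\tau(s,(c_{\flat(a)})_{a\in\Ag})$. A tuple
$\bar f\in\Str(s)^k$ determines the path $\pi=\play_\flat(s,\bar f)$ with
$\pi_0=s$ and $\pi_{i+1}=\delta_\flat(\pi_i,\bar f(\pi_0\cdots\pi_i))$, where
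$\bar f(\rho)=(f_1(\rho),\dots,f_k(\rho))$.

\begin{definition}[\OG\ Semantics]
Formulas are evaluated on paths by the usual \LTL\ clauses and the following
one. For a path $\pi$ starting at $s$,
\[
\pi\models\wp\flat\psi\quad\text{iff}\quad
Q_1f_1\in\Str(s)\ \cdots\ Q_kf_k\in\Str(s):\ \play_\flat(s,\bar f)\models\psi .
\]
The truth of a sentence $\varphi$ depends only on $s$, and we write
$s\models\varphi$. The \emph{model-checking problem} asks whether
$s_0\models\varphi$.
\end{definition}

The semantics in~\cite{MMPV} carries an assignment of strategies instead of a
path. For \OG\ the two presentations agree: each principal sentence rebinds
all agents to newly quantified strategies, so an assignment matters only
through its play.

\section{Strategy Quantifications}\label{sec:qnt}

Subsection~\ref{sub:dep} recalls dependence maps and the elementary semantics.
Subsection~\ref{sub:pol} builds elementary maps from choices of actions, and
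Subsection~\ref{sub:par} finds suitable choices for parity goals. Throughout,
$\wp=Q_1x_1\cdots Q_kx_k$.

\subsection{Dependence maps}\label{sub:dep}

\begin{definition}[Dependence Maps]
A \emph{dependence map} $\theta$ for $\wp$ over a non-empty set $D$ is a
family of Skolem functions $\theta_i:D^{J_i}\to D$, one for each $i$ with
$Q_i=\exists$, where $J_i=\{j<i:Q_j=\forall\}$. A tuple $\bar d\in D^k$
\emph{follows} $\theta$ if $d_i=\theta_i((d_j)_{j\in J_i})$ for all these $i$.
\end{definition}

For $R\subseteq D^k$, first-order Skolemization says that
\begin{equation}\label{eq:skolem}
Q_1d_1\cdots Q_kd_k:\bar d\in R
\quad\text{iff}\quad
\text{for some $\theta$, every tuple following $\theta$ is in $R$.}
\end{equation}
From right to left, the functions supply the witnesses. From left to right,
one chooses witnesses in the order of the prefix so that the remaining formula
stays true.

\begin{definition}[Elementary Semantics]
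A dependence map $\theta$ over $\Str(s)$ is \emph{elementary} if each action
$\theta_i((f_j)_{j\in J_i})(\rho)$ depends only on the track $\rho$ and the
actions $(f_j(\rho))_{j\in J_i}$. The relation $\emodels$ is defined like
$\models$, except that $s\emodels\wp\flat\psi$ means that there is an
elementary $\theta$ for $\wp$ over $\Str(s)$ such that
$\play_\flat(s,\bar f)\emodels\psi$ whenever $\bar f$ follows $\theta$.
\end{definition}

In the terminology of~\cite{MMPV}, these are the dependence maps that admit an
adjoint.

\subsection{Elementary quantifications}\label{sub:pol}

Consider any set $V$ with a function $\delta:V\times\Ac^k\to V$, for example
$(\St,\delta_\flat)$.

\begin{definition}[Policies]
A \emph{$\wp$-policy} $\sigma$ assigns a dependence map for $\wp$ over $\Ac$
to each sequence in $V^+$. A sequence $v_0v_1\cdots$ is \emph{consistent} with
$\sigma$ if each of its steps has the form $v_{i+1}=\delta(v_i,\bar c)$ for
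some $\bar c$ following $\sigma(v_0\cdots v_i)$. Infinite consistent sequences
are \emph{outcomes}. The prefix $\wp$ \emph{forces} $P\subseteq V^\omega$ from
$v$ if, for some $\wp$-policy, all outcomes starting at $v$ are in $P$.
\end{definition}

Every dependence map is followed by some tuple, so every finite consistent
sequence extends to an outcome.

\begin{lemma}[Policy Lifting]\label{lem:lift}
If $\wp$ forces $P$ from $s$ in $(\St,\delta_\flat)$, then there is an
elementary dependence map $\theta$ for $\wp$ over $\Str(s)$ such that
$\play_\flat(s,\bar f)\in P$ whenever $\bar f$ follows $\theta$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the policy, and define the elementary map $\theta$ by
\[
\theta_i\big((f_j)_{j\in J_i}\big)(\rho)=\sigma(\rho)_i\big((f_j(\rho))_{j\in J_i}\big).
\]
If $\bar f$ follows $\theta$, then $\bar f(\rho)$ follows $\sigma(\rho)$ for
every track $\rho$ from $s$. Hence the play is an outcome of $\sigma$.
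\end{proof}

\subsection{Parity goals}\label{sub:par}

Let $\Omega:V\to\{1,\dots,d\}$ assign \emph{priorities}. An infinite sequence
is \emph{even} or \emph{odd} according to the greatest priority that occurs in
it infinitely often. A set $W\subseteq V$ \emph{decides} $P\subseteq V^\omega$
if $\wp$ forces $P$ from every $v\in W$ and $\dwp$ forces
$V^\omega\setminus P$ from every $v\notin W$.

\begin{lemma}[Parity Dichotomy]\label{lem:parity}
Some $W\subseteq V$ decides the set of even sequences. If $V$ and $\Ac$ are
finite, $W$ can be computed in time $(|V|+1)^d$ times a polynomial in $d$ and
the size of the table of $\delta$.
\end{lemma}

\begin{proof}
For $0\le h\le d$ and $Z\subseteq V$, let $P_h(Z)$ consist of the sequences
$v_0v_1\cdots$ with the following property: if some $v_i$ with $i\ge1$ has
priority above $h$, then the first such $v_i$ is in $Z$, and otherwise the
sequence is even. By induction on $h$, we construct a set $W_h(Z)$ that is
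monotone in $Z$ and decides $P_h(Z)$. The required set is $W_d(\emptyset)$.

The condition $P_0(Z)$ just says $v_1\in Z$. By~\eqref{eq:skolem}, applied to
$\wp$ and to $\dwp$, it is decided by
\[
W_0(Z)=\{v : Q_1c_1\cdots Q_kc_k:\delta(v,\bar c)\in Z\}.
\]
For $h\ge1$, put $V_h=\Omega^{-1}(h)$ and
\[
Z[Y]=(Z\setminus V_h)\cup(Y\cap V_h),\qquad \Gamma(Y)=W_{h-1}(Z[Y]).
\]
Let $W=W_h(Z)$ be the greatest fixpoint of the monotone map $\Gamma$ if $h$ is
even, and its least fixpoint if $h$ is odd. It is monotone in $Z$.

Suppose that $h$ is even. Both policies proceed in \emph{rounds}, the first of
which begins at time $0$. A round ends at the first later element of priority
at least $h$. If that priority is exactly $h$, a new round begins at that
element. During a round that begins at $v$, we apply a policy $\sigma_v$,
chosen below, to the sequence seen since the round began. All other choices
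are arbitrary. A finite round extends to an outcome of $\sigma_v$, so the
guarantee of $\sigma_v$ applies to its endpoint.

\emph{The prefix $\wp$.} For $v\in W=\Gamma(W)$, let $\sigma_v$ force
$P_{h-1}(Z[W])$ from $v$. A round from $v$ is infinite and even, or ends in
$Z$ at a priority above $h$, or ends in $W\cap V_h$. Thus, starting in $W$, all
rounds begin in $W$. If there is a last round, the outcome is in $P_h(Z)$,
since evenness ignores finite prefixes. Otherwise $h$ occurs infinitely often
and is never exceeded after time $0$, so the outcome is again in $P_h(Z)$.

\emph{The prefix $\dwp$.} Put $Y_0=V$ and $Y_{\gamma+1}=\Gamma(Y_\gamma)$, with
intersections at limit ordinals. This sequence decreases to $W$. So each
$v\notin W$ has a unique \emph{rank} $\gamma$ with
$v\in Y_\gamma\setminus\Gamma(Y_\gamma)$. Let $\sigma_v$ be a $\dwp$-policy
forcing the complement of $P_{h-1}(Z[Y_\gamma])$ from $v$. A round from $v$ is
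infinite and odd, or ends outside $Z$ at a priority above $h$, or ends in
$V_h\setminus Y_\gamma$. In the third case, the next round begins outside $W$
at a smaller rank. Hence there is a last round, and the outcome is not in
$P_h(Z)$.

If $h$ is odd, then $V\setminus W$ is the greatest fixpoint of
$Y\mapsto V\setminus\Gamma(V\setminus Y)$. The same argument applies after
exchanging $\wp$ with $\dwp$, even with odd, and $Z$ with $V\setminus Z$.

If $V$ is finite, each fixpoint takes at most $|V|+1$ evaluations of $\Gamma$.
So $W_0$ is evaluated at most $(|V|+1)^d$ times, each time by one pass through
the table of $\delta$.
\end{proof}

\section{Model-Checking Procedure}\label{sec:mc}

Subsection~\ref{sub:back} identifies the subformulas that recur along a word,
and Subsection~\ref{sub:aut} derives a parity automaton.
Subsection~\ref{sub:main} combines it with the previous section.

\subsection{Backward evaluation}\label{sub:back}

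Fix an \LTL\ formula $\psi$ of length $n$, and let $\Sigma$ be the powerset of
the propositions in $\psi$. List the set $\Phi$ of its subformulas so that
each comes after its own proper subformulas. Put
\[
\Cl=\Phi\cup\{\true\}\cup\{\F\beta:\beta\in\Phi\}.
\]
A \emph{type} is any subset of $\Cl$, and a \emph{guess} is any subset of
$\Phi$. Guesses are ordered lexicographically: $M>M'$ if the first formula in
the list on which they differ belongs to $M$.

The formulas true at a position are determined by its letter and the formulas
true at the next position. We modify this rule in one way: an until is
declared false unless its right-hand side has been guessed.

\begin{definition}[Backward Maps]
For a guess $M$, a letter $a\in\Sigma$, and a type $t$, the type $t'=B^M_a(t)$
is defined by induction on formulas. It contains $\true$, and
\begin{align*}
p\in t' &\iff p\in a, &
\neg\alpha\in t' &\iff \alpha\notin t',\\
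\X\alpha\in t' &\iff \alpha\in t, &
\alpha\wedge\beta\in t' &\iff \alpha\in t'\text{ and }\beta\in t',
\end{align*}
\[
\alpha\U\beta\in t'\iff \beta\in M\text{ and }
\big(\beta\in t'\text{ or }(\alpha\in t'\text{ and }\alpha\U\beta\in t)\big).
\]
\end{definition}

Fix a word $w=a_0a_1\cdots\in\Sigma^\omega$. For $i\le j$, write
$B^M_{i,j}=B^M_{a_i}\circ\cdots\circ B^M_{a_{j-1}}$, which is the identity if
$i=j$. Let $t_i$ be the set of formulas of $\Cl$ that hold at position $i$ of
$w$. Let $I$ be the set of formulas of $\Phi$ that hold at infinitely many
positions. Choose $i_0$ so that no formula of $\Phi\setminus I$ holds at any
position $i\ge i_0$. From $i_0$ on, every $\alpha\U\beta$ with $\beta\notin I$
is indeed false. The expansion laws of \LTL\ therefore give
\begin{equation}\label{eq:exp}
B^\Phi_{i,j}(t_j)=t_i\quad(i\le j),\qquad\qquad
B^I_{i,j}(t_j)=t_i\quad(i_0\le i\le j).
\end{equation}

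To see the idea of the next lemma, consider a proposition $p$. If $p$ is
guessed but never occurs again, the value of $\F p$ is copied backwards
unchanged, so the map is never constant. The opposite mistake, omitting a
recurring $p$, may go unnoticed. This is why greater guesses take precedence.

\begin{lemma}[Greatest Guess]\label{lem:reset}
Let $i\ge i_0$.
\begin{enumerate}
\item[(a)] The map $B^I_{i,j}$ is constant for all sufficiently large $j$.
\item[(b)] If $M>I$, then $B^M_{i,j}$ is not constant for any $j\ge i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show by induction on $\xi\in\Cl$ that, for each $i\ge i_0$ and all
large enough $j$, membership of $\xi$ in $B^I_{i,j}(t)$ does not depend on
$t$. By~\eqref{eq:exp}, it then agrees with membership in $t_i$. This suffices
because $\Cl$ is finite.

For $\true$ and propositions, any $j>i$ works. For Boolean connectives use the
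hypothesis at $i$, and for $\X\alpha$ use it at $i+1$. Let
$\xi=\alpha\U\beta$. If $\beta\notin I$, then $\xi\notin B^I_{i,j}(t)$ for all
$j>i$. If $\beta\in I$, choose $m\ge i$ with $\beta\in t_m$. For large $j>m$,
the values of $\alpha$ and $\beta$ computed at positions $i,\dots,m$ are the
true ones, whatever $t$ is. So $\xi$ is computed to be true at $m$, and the
until rule then fixes its values at $m-1,\dots,i$ independently of $t$.

(b) Let $\beta$ be the first formula on which $M$ and $I$ differ, so that
$\beta\in M\setminus I$. Let $t$ be either $t_j\cup\{\F\beta\}$ or
$t_j\setminus\{\F\beta\}$. The rules for $\beta$ and its subformulas consult
the guess only on proper subformulas of $\beta$, where $M$ and $I$ agree. They
never consult $\F\beta$. Hence, for $i\le m\le j$, the type $B^M_{m,j}(t)$
agrees with $B^I_{m,j}(t_j)=t_m$ on $\beta$ and its subformulas. In
particular, it does not contain $\beta$. Since $\beta\in M$, the rule for
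$\F\beta=\true\U\beta$ copies the value of $\F\beta$ at every step. Thus
$\F\beta\in B^M_{i,j}(t)$ iff $\F\beta\in t$, and the two choices of $t$ have
different images.
\end{proof}

\subsection{Goal automaton}\label{sub:aut}

A \emph{deterministic parity automaton} has a finite set $K$ of states, an
initial state $q_0$, a transition function $\Delta:K\times\Sigma\to K$, and
priorities $\Omega:K\to\{1,\dots,d\}$. It accepts the words on which its run
is even.

\begin{lemma}[Goal Automaton]\label{lem:aut}
The models of $\psi$ are recognized by a deterministic parity automaton with
$d=2^{n+1}+1$ whose size and construction time are $2^{2^{O(n)}}$.
\end{lemma}

\begin{proof}
For each guess $M$, cut $w$ into blocks, starting at time $0$. A block that
begins at $i$ ends at the least $j>i$ for which $B^M_{i,j}$ is constant, if
there is one, and the next block begins at $j$. We then say that $M$
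\emph{fires} at $j$. Its \emph{verdict} is the value of the constant map
$B^\Phi_{0,i}\circ B^M_{i,j}$.

Number the guesses in increasing order by $r(M)\in\{1,\dots,2^n\}$. If no
guess fires at time $j$, give $j$ priority $1$. Otherwise, let $M$ be the
greatest guess that fires. Give $j$ priority $2r(M)$ if the verdict of $M$
contains $\psi$, and $2r(M)+1$ if it does not.

By Lemma~\ref{lem:reset}(b), each $M>I$ fires at most once from time $i_0$ on.
By Lemma~\ref{lem:reset}(a), every block of $I$ ends; for $i<i_0$, use
$B^I_{i,j}=B^I_{i,i_0}\circ B^I_{i_0,j}$. So $I$ fires infinitely often.
By~\eqref{eq:exp}, its verdict on each block that begins at some $i\ge i_0$ is
$B^\Phi_{0,i}(B^I_{i,j}(t_j))=t_0$. Times at which no guess $M\ge I$ fires have
priority below $2r(I)$. Hence the greatest recurring priority is $2r(I)$ if
$\psi\in t_0$, and $2r(I)+1$ otherwise. It is even exactly when
$w\models\psi$.

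It remains to compute these priorities with finite memory. At time $j$, the
automaton stores $H=B^\Phi_{0,j}$ and, for each $M$, the pair
$(C_M,D_M)=(B^\Phi_{0,i},B^M_{i,j})$, where $i$ is the beginning of the block
of $M$ that contains $a_{j-1}$. At time $0$, all maps are the identity. On a
letter $a$, the simultaneous update is
\[
H\mapsto H\circ B^\Phi_a,\qquad
(C_M,D_M)\mapsto
\begin{cases}
(H,\;B^M_a) & \text{if $D_M$ is constant,}\\
(C_M,\;D_M\circ B^M_a) & \text{otherwise.}
\end{cases}
\]
The pairs determine the priority. A state consists of $2^{n+1}+1$ maps on a
set of at most $2^{2n+1}$ types, and so of $2^{O(n)}$ bits. This gives the
stated bounds.
\end{proof}

\subsection{\OG\ model checking}\label{sub:main}

We first treat a principal sentence without nesting.

\begin{lemma}[Principal Sentences]\label{lem:principal}
Let $\G$ be a CGS and let $\psi$ be an \LTL\ formula of length $n$. For every
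state $s$, we have $s\models\wp\flat\psi$ iff $s\emodels\wp\flat\psi$. If $\G$
is finite, the set of these states can be computed in time $|\G|^{2^{O(n)}}$.
\end{lemma}

\begin{proof}
Take the automaton of Lemma~\ref{lem:aut}, letting it ignore propositions that
are not in $\psi$. On $V=\St\times K$, define
\[
\delta((s,q),\bar c)=\big(\delta_\flat(s,\bar c),\Delta(q,\lambda(s))\big),
\qquad \Omega(s,q)=\Omega(q),
\]
and let $W$ be given by Lemma~\ref{lem:parity}. A sequence $\pi_0\pi_1\cdots$
of states determines its \emph{annotation} $(\pi_0,q_0)(\pi_1,q_1)\cdots$, with
$q_{i+1}=\Delta(q_i,\lambda(\pi_i))$. By applying a policy on $V$ to
annotations, we get a policy on $(\St,\delta_\flat)$ whose annotated outcomes
are outcomes of the original policy. A path satisfies $\psi$ iff its
annotation is even.

If $(s,q_0)\in W$, then $\wp$ therefore forces the set of paths satisfying
$\psi$ from $s$. Lemma~\ref{lem:lift} gives $s\emodels\wp\flat\psi$. In turn,
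$s\emodels\wp\flat\psi$ implies $s\models\wp\flat\psi$ by~\eqref{eq:skolem}.
If $(s,q_0)\notin W$, the same reasoning gives $s\models\dwp\flat\neg\psi$,
that is, $s\not\models\wp\flat\psi$. So the three conditions
\[
(s,q_0)\in W,\qquad s\emodels\wp\flat\psi,\qquad s\models\wp\flat\psi
\]
are equivalent.

For finite $\G$, we have $|V|\le|\G|\cdot2^{2^{O(n)}}$ and $d=2^{O(n)}$. Also
$|\Ac|^k\le|\G|$, because $k\le|\Ag|$. So Lemma~\ref{lem:parity} computes $W$
in time $|\G|^{2^{O(n)}}$.
\end{proof}

Nesting is handled by the usual bottom-up labeling.

\begin{theorem}[\OG\ Elementariness]\label{thm:elm}
For every CGS, finite or countable, every path $\pi$, and every \OG\ formula
$\varphi$, we have $\pi\models\varphi$ iff $\pi\emodels\varphi$.
\end{theorem}

\begin{proof}
Use induction on the number of principal subsentences. If there are none, the
two semantics have the same clauses. Otherwise, choose an innermost one. By
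Lemma~\ref{lem:principal}, it holds at the same states under both semantics.
Label these states with a fresh proposition, and replace the subsentence by
that proposition. Tracks, strategies, and plays are unchanged, so the truth of
$\varphi$ is preserved under both semantics. The induction hypothesis now
applies.
\end{proof}

\begin{theorem}[\OG\ Model Checking]\label{thm:mc}
Whether a finite, explicitly given CGS $\G$ satisfies an \OG\ sentence
$\varphi$ can be decided in time $|\G|^{2^{O(|\varphi|)}}$. The problem is
\PT-complete with respect to the size of the model and \TE-complete with
respect to the size of the specification.
\end{theorem}

\begin{proof}
Carry out the replacements in the previous proof with the algorithm of
Lemma~\ref{lem:principal}. There are at most $|\varphi|$ of them, and each adds
one proposition. What remains is a Boolean combination of propositions, which
we evaluate at $s_0$. The total time is $|\G|^{2^{O(|\varphi|)}}$. This is
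polynomial in $|\G|$ for fixed $\varphi$, and doubly exponential in
$|\varphi|$.

For hardness we use the same result as~\cite{MMPV}: already with two agents,
\ATLS\ model checking is \PT-hard in the size of the model and \TE-hard in the
size of the formula~\cite{AHK02}. To translate
$\langle\!\langle A\rangle\!\rangle\psi$ into \OG, bind each agent to its own
variable. Quantify the variables of $A$ existentially, and then the others
universally. The translation is linear for two agents. It is correct because
the paths compatible with given strategies of $A$ are exactly their plays
against strategies of the other agents. If the available actions depend on the
state, let each unavailable action act as a fixed available one, which is a
polynomial change for two agents.
\end{proof}

\section{Conclusion}

The proof shows where the restriction to one goal is used. Once all agents are
bound, a tuple of actions determines one successor, so the whole prefix acts
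as a single monotone operator $W_0$ on sets of states. Alternation affects
only the evaluation of this operator, which takes one pass through the
transition table. Both exponentials come from the temporal goal, one from
types and one from maps between types. The policies obtained from the
fixpoints consult only the track and the earlier actions of the current step,
and this gives elementariness.

\end{document}
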